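# Optimal Draft Sampling for Multi-draft Speculative Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Draft Speculative Decoding (MDSD) samples $n$ draft tokens using a small model's distribution $q$ and then verifies them, so that the output follows the target distribution $p$. The optimal acceptance rate is known when the draft sampling method is fixed, but the best sampling method is not. This paper optimizes over the sampler and the verifier together. For every $q$ and $n$, we prove that some lossless method has rejection probability at most $\mathrm{KL}(p\|q)/\lambda$ for all targets $p$ if and only if
$$n\ \ge\ \frac1\lambda\sum_i\log\bigl(1+(e^\lambda-1)q_i\bigr).$$
An explicit sampler and verifier attain this bound in time linear in the vocabulary size. Exact formulas of the same kind hold for reverse KL divergence, Hellinger distance and bounded logit error. We also solve the minimax problem at every level of average KL divergence, up to a factor $9/8$ and an additive constant in the number of drafts. Sampling with replacement, successive sampling, conditional Poisson sampling and greedy drafting can each be suboptimal by an unbounded factor, even with their optimal verifiers.

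## 1 Introduction

Speculative decoding [3, 10] speeds up a language model without changing its output distribution. A cheap draft model proposes tokens, and the target model checks them in parallel. MDSD [11, 17] proposes several tokens for the same position. An MDSD method therefore consists of a draft sampler and a verifier.

For a fixed sampler, the best verifier solves an optimal transport problem [17]. Hu et al. [8] reduced its value to a subset selection problem. They used this to compare sampling with replacement, conditional Poisson sampling (CPS) and a new greedy sampler. The choice of sampler mattered considerably, and the best of the three changed with the temperature. They suggested that better samplers could be designed. Later work has produced better verifiers for the standard samplers [4, 18, 19], which leaves two questions:

(1) Which draft sampling method is optimal? A drafter that knew $p$ would need only one draft, so a sampler must be judged by how its rejection probability grows as $p$ moves away from $q$. A natural yardstick is $\mathrm{KL}(p\|q)$, a standard loss for training draft models [20]. The resulting design problem has a variable for every set of $n$ tokens and a constraint for every subset of the vocabulary.

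(2) Can an optimal sampler and a matching verifier be run on a full vocabulary?

We answer both questions. Our contributions are:

- We determine the best constant in the inequality "rejection $\le \mathrm{KL}(p\|q)/\lambda$" over all samplers and verifiers, exactly, for every $q$ and $n$. No assumption is made on $p$. The optimal inclusion probabilities are unique and logarithmic in $q$.
- We show that an exact formula holds whenever a log-convexity condition is met. This covers the α-divergences between forward and reverse KL, and bounded logit error.
- We give a randomized greedy sampler and a lossless verifier that attain the KL optimum in linear time.
- For every level of average KL divergence, we give an explicit sampler with fewer than $9n/8+5$ drafts whose worst-case average rejection is within any given margin of the best possible with $n$ drafts.
- We prove unbounded gaps between the optimum and the four samplers analyzed in [8].

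## 2 Preliminaries

### 2.1 Multi-Draft Speculative Decoding

Let $\Sigma=\{1,\dots,V\}$ be the vocabulary, with $V\ge2$. Let $p,q\in\Delta_\Sigma$ be the target and draft model distributions at one position. We assume $q_i>0$ for all $i$ and write $q(A)=\sum_{i\in A}q_i$. Logarithms are natural, and running times count operations on real numbers.

A *draft distribution with $n$ drafts* is the law $p_{\rm draft}$ of a nonempty random set $S\subseteq\Sigma$ with $|S|\le n$. It may depend on $q$ in any way, but not on $p$. A verifier sees $p$ and the drafter's random choices, and it must output a token with law $p$. It *accepts* if that token lies in $S$.

Let $\alpha^*(p,p_{\rm draft})$ be the largest acceptance probability over all couplings of $S$ with a token of law $p$. Let $M(A)=\Pr(S\cap A=\varnothing)$. After taking complements, the subset selection formula of Hu et al. [8, Section 3] reads
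$$1-\alpha^*(p,p_{\rm draft})=\max_{A\subseteq\Sigma}\bigl(p(A)+M(A)-1\bigr).\tag{1}$$

### 2.2 The Draft Design Problem

A *penalty* is a function $\ell:\Delta_\Sigma\to[0,\infty]$ with $\ell(q)=0$. Given $\ell$ and $\varepsilon\ge0$, we ask how many drafts are needed to guarantee
$$1-\alpha^*(p,p_{\rm draft})\le\varepsilon+\ell(p)\qquad\text{for all }p\in\Delta_\Sigma.\tag{2}$$
We say that $\ell$ has *profile* $f:(0,1)\to[0,1]$ if $\sup_p\{p(A)-\ell(p)\}=f(q(A))$ for all nonempty $A\ne\Sigma$. By (1), the guarantee (2) is then equivalent to
$$M(A)\le1-f(q(A))+\varepsilon\qquad\text{for all nonempty }A\neq\Sigma.\tag{3}$$

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 3 The Optimal Number of Drafts

This section and the next treat $\varepsilon=0$.

### 3.1 A Sharp Bound in KL Divergence

Define
$$f_\lambda(a)=\frac1\lambda\log\bigl(1+(e^\lambda-1)a\bigr),\qquad N_\lambda(q)=\sum_{i\in\Sigma}f_\lambda(q_i).$$

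**Theorem 1 (Optimal draft sampling).** *Let $\lambda>0$. There is a draft distribution with $n$ drafts such that*
$$1-\alpha^*(p,p_{\rm draft})\le\frac{\mathrm{KL}(p\|q)}{\lambda}\qquad\text{for all }p\in\Delta_\Sigma\tag{4}$$
*if and only if $n\ge N_\lambda(q)$.*

*For $1<n<V$, the largest attainable $\lambda$ is the unique root $\lambda_n(q)$ of $N_\lambda(q)=n$. Every draft distribution that attains it has $\Pr(i\in S)=f_{\lambda_n(q)}(q_i)$ for all $i$.*

The optimal inclusion probability is nearly proportional to $q_i$ for rare tokens. For tokens with $q_i\gg e^{-\lambda}$, it is nearly affine in $\log q_i$.

For a simple estimate, let $\delta_k$ be the draft mass outside the $k$ most likely tokens. Since $f_\lambda(a)\le\min(1,e^\lambda a)$,
$$\lambda_n(q)\ge\log\frac{n-k}{\delta_k}\qquad(0\le k<n).\tag{5}$$
Rejection is therefore at most $\mathrm{KL}(p\|q)/\log n$ for every $q$. If $q_i\propto2^{-i}$, it is $O(\mathrm{KL}(p\|q)/n)$.

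### 3.2 Log-Convex Penalties

The singleton constraints in (3) already force $n\ge\sum_if(q_i)$. The content of Theorem 1 is that the exponentially many other constraints, and the hard limit on $|S|$, cost nothing more. The following property explains why.

**Definition 2 (Log-convex penalty).** A penalty with profile $f$ is *log-convex* if
$$\psi(a)=\frac{1-f(a)}{1-a}$$
takes values in $(0,1]$ and $\log\psi$ is convex on $(0,1)$.

**Theorem 3.** *For a log-convex penalty, guarantee (2) with $\varepsilon=0$ can be met with $n$ drafts if and only if $n\ge\sum_if(q_i)$.*

**Theorem 4.** *For every $\lambda>0$, the following penalties are log-convex.*

*(a) KL divergence: $\ell(p)=\mathrm{KL}(p\|q)/\lambda$. Its profile is $f_\lambda$.*

*(b) Bounded logit error: $\ell(p)=0$ if $\max_i p_i/q_i\le e^\lambda\min_ip_i/q_i$, and $\ell(p)=\infty$ otherwise. Its profile is $e^\lambda a/(1+(e^\lambda-1)a)$.*

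*(c) α-divergences: $\ell(p)=\lambda^{-1}\sum_iq_i\phi(p_i/q_i)$, where $\phi(1)=0$, $\phi'(r)=\gamma(1-r^{-1/\gamma})$ and $\gamma\ge1$.*

In case (b), Theorem 3 gives the exact number of drafts that eliminates rejection. In case (c), $\gamma=1$ is reverse KL divergence, and $\gamma=2$ is a multiple of the squared Hellinger distance.

Cases (a) and (b) have the common form
$$\psi(a)=\mathbb E\,\frac1{1+(e^\xi-1)a},\tag{6}$$
where $\xi$ is uniform on $[0,\lambda]$ in case (a) and $\xi=\lambda$ in case (b).

## 4 A Randomized Greedy Approach

### 4.1 Draft Construction

For $\theta\in[0,1]^V$, let the *independent list* $R(\theta)$ contain one token drawn from $q$ and, independently, each token $i$ with probability $\theta_i$. Its inclusion and miss probabilities are
$$\pi_i(\theta)=q_i+(1-q_i)\theta_i,\qquad M_\theta(A)=(1-q(A))\prod_{i\in A}(1-\theta_i).$$
This list can contain all $V$ tokens. The following sampler replaces it with a list of bounded size.

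1. While two coordinates $\theta_i,\theta_j$ lie in $(0,1)$, take the line through $\theta$ in direction $e_i/(1-q_i)-e_j/(1-q_j)$. Move to one of the two points where it leaves $[0,1]^V$, with the probabilities that keep the mean at $\theta$. Call the final vector $\tilde\theta$.
2. Let $G=\{i:\tilde\theta_i=1\}$. If $\sum_{i\notin G}\pi_i(\tilde\theta)>1$, add the one remaining fractional coordinate to $G$.
3. If $G=\Sigma$, return $S=\Sigma$. Otherwise draw $Z\notin G$ with probabilities $\mu_i\propto\pi_i(\tilde\theta)$, and return $S=G\cup\{Z\}$.

Step 1 is a weighted form of pivotal sampling [1, 6, 16].

**Lemma 5.** *Suppose $\sum_i\pi_i(\theta)\le n$ for an integer $n$. The sampler takes $O(V)$ time and always returns $|S|\le n$. Moreover, $\mu_i\ge\pi_i(\tilde\theta)$ for $i\notin G$, and $M(A)\le M_\theta(A)$ for every $A$.*

The optimal sampler of Theorems 1 and 3 uses $\theta_i=1-\psi(q_i)$.

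### 4.2 Verification Algorithm

For $s\in[0,1]^V$, put
$$P_k(s)=\prod_{j\le k}(1-s_j),\qquad x_i(s)=P_{i-1}(s)-P_i(s)+q_iP_V(s).\tag{7}$$
Thus $x(s)$ is the law of the first success among independent coins with biases $s_i$, with a draw from $q$ if no coin succeeds. The verifier finds $s\le\theta$ with $x(s)$ close to $p$, and then extracts a token of law $x(s)$ from $S$.

1. Find the largest $t\in[0,1]$ with $\sum_i(tq_i-p_i)_+\le\ell(p)$.
2. Starting from $P_0=1$, compute
$$P_i=\max\{P_{i-1}-(p_i-tq_i)_+,\ (1-\theta_i)P_{i-1}\},\qquad s_i=1-P_i/P_{i-1}.$$
Store $x=x(s)$.
3. Replay the drafter's moves. When a move changes $(\theta_i,\theta_j)$ to $(\theta_i',\theta_j')$ with $i<j$, replace $(s_i,s_j)$ by
$$s_i'=\frac{s_i}{\theta_i}\theta_i',\qquad s_j'=\frac{(1-s_i)s_j}{\mathbb E[(1-s_i')\theta_j']}\,\theta_j'.$$
The expectation is over the two possible outcomes of that move. Let $\tilde x$ be $x(\cdot)$ evaluated at the final vector.
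4. Set $Y=Z$ with probability $\tilde x_Z/\mu_Z$. Otherwise, or if $G=\Sigma$, draw $Y\in G$ with probabilities proportional to $\tilde x$.
5. Output $Y$ with probability $\min(1,p_Y/x_Y)$. Otherwise output a token drawn with probabilities proportional to $(p-x)_+$.

**Theorem 6.** *Take penalty (a) or (b) of Theorem 4, with $\theta_i=1-\psi(q_i)$. For every $p$, the verifier takes $O(V)$ time, outputs a token with law exactly $p$, and rejects with probability at most $\ell(p)$.*

If $n$ is given instead of $\lambda$, one first solves the monotone scalar equation $N_\lambda(q)=n$. Any lower approximation of the root is feasible.

### 4.3 Connection to Greedy Drafting and Draft Trees

The greedy method of [8] drafts the top $n-1$ tokens and one random token. Our sampler has the same shape, but its set $G$ is random.

The method can also be used at every node of a draft tree, with a common $\lambda$ and $\lceil N_\lambda(q)\rceil$ children for that node's $q$. By Theorem 1, no smaller width guarantees (4) at that node. By the chain rule, the expected number of rejections in a generated text is at most $1/\lambda$ times the KL divergence from the target's law of the whole text to the draft model's.

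## 5 Optimal Drafting at Every Rejection Level

When the draft model is far from the target, a bound with $\varepsilon>0$ and a larger $\lambda$ can be stronger than (4). Take penalty (a) or (b) and $\varepsilon\in(0,1)$. Extend $\psi$ to $[0,\infty)$ by (6), and let
$$F(y)=-\log(\psi(y)+\varepsilon),\qquad\tau=\max_{y>0}\frac{F(y)}y=\frac{F(y_*)}{y_*}.$$
Put $h(y)=\tau y$ for $y\le y_*$ and $h(y)=F(y)$ for $y\ge y_*$. Define
$$\theta_i=1-e^{-h(q_i)},\qquad N=\sum_i\theta_i.\tag{8}$$

**Theorem 7.** *The least number $n^*$ of drafts that meets guarantee (2) satisfies*
$$\tfrac89N-2\ \le\ n^*\ \le\ \lceil N\rceil+1.$$
*The upper bound is attained by the sampler of Section 4.1 with parameters (8), together with a polynomial-time verifier.*

The constants do not depend on $q$, $V$, $\lambda$ or $\varepsilon$.

These pointwise guarantees also control average performance. Fix $q$, and let the target be random with average distillation loss at most $r$. The minimax average rejection is
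$$v_n(r)=\inf_{p_{\rm draft}\text{ with }n\text{ drafts}}\ \ \sup_{\mathbb E\,\mathrm{KL}(p\|q)\le r}\ \mathbb E\bigl[1-\alpha^*(p,p_{\rm draft})\bigr].$$

**Theorem 8.** *Let $1<n<V$.*

*(i) For all $r$, $v_n(r)\le r/\lambda_n(q)$. Equality holds on an interval $[0,r_0]$ with $r_0=r_0(q,n)>0$.*

*(ii) For every $r>0$ and $v>v_n(r)$, there are $\lambda$ and $\varepsilon$ for which the sampler of Theorem 7 uses fewer than $9n/8+5$ drafts and has average rejection at most $v$ whenever $\mathbb E\,\mathrm{KL}(p\|q)\le r$.*

## 6 Comparison with Existing Draft Sampling Methods

Hu et al. [8] analyze four samplers:

- *Sampling with replacement* draws $n$ independent tokens from $q$.
- *Successive sampling* removes each drawn token and renormalizes.
- *CPS* conditions $n$ independent draws on being distinct.
- *Greedy drafting* takes the top $n-1$ tokens and draws one more from the rest.

Let $q^{m,\delta}$ have $m$ tokens of mass $(1-\delta)/m$ and one token of mass $\delta$.

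**Theorem 9.** *Pair each of the four samplers with its optimal verifier.*

*(i) Let $n=m\ge2$, and fix $\lambda$ with $(e^\lambda-1)/\lambda>n^2$. For all small enough $\delta$, all four violate (4) on $q^{m,\delta}$, whereas $\lambda_n(q^{m,\delta})\ge\log(1/\delta)$.*

*(ii) Let $(e^\lambda-1)/\lambda=2m$. For all small enough $\delta$, all four need more than $m/2$ drafts to satisfy (4) on $q^{m,\delta}$, whereas $O(m\log\log m/\log m)$ drafts suffice.*

The gap is therefore unbounded both in the constant at a fixed budget and in the budget at a fixed constant.

## 7 Conclusion

We found the optimal draft sampler for a range of divergence guarantees. For KL divergence, the optimum is given by one scalar equation and is attained by a linear-time lossless method.

The optimality is exact for each $q$ but worst-case over targets, so another sampler may do better on a particular $p$. For $\varepsilon>0$, a factor $9/8$ remains, and our verifier takes polynomial rather than linear time. We have not measured acceptance rates on language models. Optimizing the shape of a whole draft tree under the same criterion is left open.

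## A Related Works

### A.1 Multi-Draft Speculative Decoding

The closest work is [8], from which we take formula (1) and the shape of the greedy draft. Khisti et al. [9] obtained (1) for two independent drafts. They also introduced the decomposition used by our verifier: select one draft, then apply single-draft speculative sampling.

For independent drafts, Thomas and Pal [18] approximate the optimal verifier to arbitrary accuracy, and QuotaAccept [4] is optimal among sequential verifiers. Gumbo [19] analyzes a linear-time verifier for successive sampling. These results fix the sampler, so their acceptance rates are subject to Theorem 9.

Sharma [14] derives exact KL thresholds for deterministic acceptance rules, such as agreement of the most likely tokens. Those results do not concern sampling from $p$.

### A.2 Approximate Rejection Sampling

Block and Polyanskiy [2] study selection from independent samples of $q$ under a divergence constraint, and Flamich and Wells [7] refine their bounds. For KL divergence, about $\exp(\mathrm{KL}/\varepsilon)$ samples give total variation error $\varepsilon$, with a lower bound of similar form for the worst pair $(p,q)$. In our terms, this is rejection of order $\mathrm{KL}/\log n$, the case $k=0$ of (5). Theorem 1 allows arbitrary dependent lists and is exact for each $q$.

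### A.3 Tools

Summing singleton constraints is the argument behind the Shtarkov sum [15] and the non-signalling bound for channel simulation [5]. Pairwise rounding and its negative correlation come from [1, 6, 16]. Lemma 10 below rearranges a known integral representation of KL divergence [12].

## B Proofs

We repeatedly use the fact that sums and mixtures of log-convex functions are log-convex.

### B.1 The Sampler and the Exact Bounds

**Proof of Lemma 5.** Each move makes at least one more coordinate integral, so there are fewer than $V$ moves. Each takes constant time and preserves $\sum_i\pi_i(\theta)$.

Along the line of a move, $M_\theta(A)$ is affine unless $A$ contains both $i$ and $j$. In that case it is concave, because $\theta_i$ and $\theta_j$ move in opposite directions. Hence $\mathbb E M_{\tilde\theta}(A)\le M_\theta(A)$.

Let $G_0=\{i:\tilde\theta_i=1\}$ and $\omega=\sum_{i\notin G_0}\pi_i(\tilde\theta)$, so that $|G_0|+\omega\le n$. There are three cases.

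- If $\omega=0$, then $S=G_0=\Sigma$ and $V\le n$.
- If $0<\omega\le1$, then $G=G_0$ and $|G|\le n-1$.
- If $\omega>1$, there is a fractional coordinate, since otherwise $\omega=q(\Sigma\setminus G_0)\le1$. Here $|G_0|\le n-2$, so $|G|\le n-1$. Every $i\notin G$ has $\pi_i(\tilde\theta)=q_i$.

In each case $|S|\le n$ and $\sum_{i\notin G}\pi_i(\tilde\theta)\le1$. The latter gives $\mu_i\ge\pi_i(\tilde\theta)$.

Now condition on $\tilde\theta$. A set $A$ that meets $G$ is never missed. Any other $A$ is missed with probability at most $1-\sum_{i\in A}\pi_i(\tilde\theta)$. By the union bound for $R(\tilde\theta)$, this is at most $M_{\tilde\theta}(A)$. Taking expectations gives $M(A)\le M_\theta(A)$. ∎

**Proof of Theorem 3.** Applying (3) to singletons gives $\Pr(i\in S)\ge f(q_i)$. Summing over $i$ gives $n\ge\sum_if(q_i)$.

Conversely, let $a,b>0$ with $a+b<1$. For small $\delta>0$, log-convexity and $\psi\le1$ give
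$$\psi(a)\psi(b)\le\psi(\delta)\psi(a+b-\delta)\le\psi(a+b-\delta).$$
Letting $\delta\to0$ shows that $\psi(a)\psi(b)\le\psi(a+b)$.

Set $\theta_i=1-\psi(q_i)$. Then $\pi_i(\theta)=f(q_i)$, so Lemma 5 applies whenever $n\ge\sum_if(q_i)$. For nonempty $A\ne\Sigma$,
$$M(A)\le(1-q(A))\prod_{i\in A}\psi(q_i)\le(1-q(A))\,\psi(q(A))=1-f(q(A)).$$
This is (3). ∎

**Proof of Theorem 4.** (a) The Gibbs variational formula gives
$$\sup_p\{p(A)-\mathrm{KL}(p\|q)/\lambda\}=\frac1\lambda\log\sum_iq_ie^{\lambda\mathbf 1[i\in A]}=f_\lambda(q(A)),$$
with equality at $p_i\propto q_ie^{\lambda\mathbf 1[i\in A]}$. Differentiating $\log(1+(e^\xi-1)a)$ in $\xi$ shows that
$$f_\lambda(a)=\frac1\lambda\int_0^\lambda\frac{e^\xi a}{1+(e^\xi-1)a}\,d\xi.\tag{9}$$
This yields (6), which is a mixture of log-convex functions with values in $(0,1]$.

(b) If $\ell(p)=0$, the odds of $A$ under $p$ are at most $e^\lambda$ times its odds under $q$. The same tilted distribution attains this bound. This gives the stated profile and (6).

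(c) By Jensen's inequality, we may take $p_i/q_i$ constant on $A$ and constant off $A$. The resulting concave program depends only on $a=q(A)$. It defines $f(a)$ for every $a\in(0,1)$, and $a\le f(a)<1$. By Lagrange duality,
$$f(a)=\min_m\{m+a\Phi(1-m)+(1-a)\Phi(-m)\},\qquad\Phi(y)=\sup_{r\ge0}\{ry-\phi(r)/\lambda\}.$$
For $y<\gamma/\lambda$ we have $\Phi'(y)=C(\gamma/\lambda-y)^{-\gamma}$, where $C=(\gamma/\lambda)^\gamma$.

Put $z=\gamma/\lambda-1+m>0$. The minimizer is the unique solution of $C[az^{-\gamma}+(1-a)(z+1)^{-\gamma}]=1$, that is,
$$a=\Bigl(\frac{(z+1)^\gamma}C-1\Bigr)u(z),\qquad u(z)=\frac1{(1+1/z)^\gamma-1}.$$
With $e^w=1+1/z$, we have $u'(z)=\gamma\sinh^2(w/2)/\sinh^2(\gamma w/2)$. This is nonincreasing in $w$, because $y\coth y$ is increasing. It is therefore nondecreasing in $z$, so $u$ is convex.

On the range where $a>0$, it follows that $a(z)$ is a product of two positive, increasing, convex functions. So $a(z)$ is increasing and convex, and its inverse $z(a)$ is concave. The envelope theorem gives
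$$f'(a)=\Phi(1-m)-\Phi(-m)=C\int_0^1(z(a)+v)^{-\gamma}\,dv,$$
which is therefore log-convex in $a$. Since $f(1^-)=1$, we have $\psi(a)=\int_0^1f'(v+(1-v)a)\,dv$. Hence $\psi$ is log-convex. ∎

**Proof of Theorem 1.** The equivalence follows from Theorems 3 and 4(a). By (9), $f_\lambda(a)$ increases continuously and strictly from $a$ to $1$ as $\lambda$ goes from $0$ to $\infty$. So $N_\lambda(q)$ increases from $1$ to $V$, and the root is unique. At the root, the inequalities $\Pr(i\in S)\ge f_\lambda(q_i)$ sum to $\mathbb E|S|\ge n$, so each is an equality. ∎

### B.2 The Verifier

Let $L(t)=\sum_i(tq_i-p_i)_+$ and $U(u)=\sum_i(p_i-uq_i)_+$. Both equal $d=\mathrm{TV}(p,q)$ at $1$. For $m\in[0,d]$, define
$$t(m)=\max\{t\le1:L(t)\le m\},\qquad u(m)=\min\{u\ge1:U(u)\le m\}.$$
These functions are continuous, with $t$ increasing and $u$ decreasing, and $L(t(m))=U(u(m))=m$. So clipping the ratios $p_i/q_i$ to $[t(m),u(m)]$ moves mass $m$ and leaves a probability distribution.

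For $\xi\ge0$, let $m_\xi$ be the least $m$ with $u(m)\le e^\xi t(m)$. Write $t_\xi=t(m_\xi)$ and $u_\xi=u(m_\xi)$. As $\xi$ grows, $t_\xi$ is nonincreasing and $u_\xi$ is nondecreasing.

**Lemma 10.** $\displaystyle\int_0^\infty m_\xi\,d\xi=\mathrm{KL}(p\|q)$.

*Proof.* We have $m<m_\xi$ exactly when $\xi<\log(u(m)/t(m))$. Applying Fubini's theorem twice,
$$\int_0^\infty m_\xi\,d\xi=\int_0^d\log\frac{u(m)}{t(m)}\,dm=\int_1^\infty\frac{U(y)}y\,dy+\int_0^1\frac{L(y)}y\,dy.$$
With $r_i=p_i/q_i$, token $i$ contributes $q_i(r_i\log r_i-r_i+1)$ to the right side. These terms sum to $\mathrm{KL}(p\|q)$. ∎

**Lemma 11.** *Fix any ordering of $\Sigma$. Let $x:[0,1]^V\to\Delta_\Sigma$ be a linear function of the prefix products $(P_0(s),\dots,P_V(s))$ such that $x_i(s)\le\pi_i(s)$ for all $i$ and $s$. If $0\le s\le\theta$ is chosen independently of the drafter's randomness, then steps 3 and 4 of the verifier produce $Y\in S$ with law $x(s)$.*

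*Proof.* Consider one move. The two coordinates move in opposite directions and keep their means, so $\mathbb E[\theta_i'\theta_j']\le\theta_i\theta_j$. Hence
$$\mathbb E[(1-s_i')\theta_j']=\theta_j-\frac{s_i}{\theta_i}\mathbb E[\theta_i'\theta_j']\ge(1-s_i)\theta_j>0.$$
It follows that $s_j'\le(s_j/\theta_j)\theta_j'$, so the move preserves $0\le s\le\theta$. By construction,
$$\mathbb E[1-s_i']=1-s_i,\qquad\mathbb E[(1-s_i')(1-s_j')]=(1-s_i)(1-s_j).$$
A prefix contains neither index, only $i$, or both. So every $P_k$ is a martingale, and $\mathbb E\tilde x=x(s)$.

At the end, $\tilde x_i\le\pi_i(\tilde\theta)\le\mu_i$ for $i\notin G$, by Lemma 5. Step 4 is therefore well defined. Given the moves, it returns each $i\notin G$ with probability $\tilde x_i$. The remaining probability is $\tilde x(G)$, so it also returns each $i\in G$ with probability $\tilde x_i$. Averaging over the moves proves the claim. ∎

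**Proof of Theorem 6.** Step 1 solves a monotone piecewise linear equation with $V$ breakpoints, which takes $O(V)$ time by repeated median selection. The other steps are single passes.

Since $\theta_i<1$, step 2 gives $P_i>0$ and $0\le s_i\le\theta_i$. The map (7) satisfies $x_i(s)\le s_i+q_i(1-s_i)=\pi_i(s)$. By Lemma 11, $Y\in S$ has law $x$. Step 5 therefore outputs a token with law $p$, and it keeps $Y$ with probability $1-\mathrm{TV}(x,p)$.

Let $c_i=(p_i-tq_i)_+$. It suffices to prove that $P_V\le t$. Indeed, then $x_i\le c_i+tq_i=\max(p_i,tq_i)$, and so $\mathrm{TV}(x,p)\le L(t)\le\ell(p)$.

The claim is trivial if $t=1$. Assume $t<1$, so that $L(t)=\ell(p)<\infty$. Let $\xi$ be as in (6). Then
$$\mathbb E\,m_\xi\le L(t).\tag{10}$$
In case (a) this follows from Lemma 10. In case (b), $\ell(p)=0$ implies $m_\lambda=0$.

*A feasible allocation.* Define
$$v_i^\xi=\bigl(\min(p_i,u_\xi q_i)-t_\xi q_i\bigr)_+,\qquad\theta_i^\xi=\frac{(e^\xi-1)q_i}{1+(e^\xi-1)q_i}.$$
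By (6), $\mathbb E\theta_i^\xi=\theta_i$. The vector $t_\xi q+v^\xi$ is the clipped distribution, so $t_\xi+\sum_iv_i^\xi=1$. From $u_\xi\le e^\xi t_\xi$ we get $v_i^\xi\le(e^\xi-1)q_it_\xi$. Therefore
$$v_i^\xi\le\theta_i^\xi\,(t_\xi+v_i^\xi)\le\theta_i^\xi\Bigl(1-\sum_{j<i}v_j^\xi\Bigr).$$
Both $\theta_i^\xi$ and each $v_j^\xi$ are nondecreasing in $\xi$. So the two factors on the right are oppositely monotone, and the mean of their product is at most the product of their means. Setting $w_i=\min(c_i,\mathbb Ev_i^\xi)$, we obtain
$$w_i\le c_i,\qquad w_i\le\theta_i\Bigl(1-\sum_{j<i}w_j\Bigr).$$
The recursion in step 2 is monotone in $P_{i-1}$. By induction, $P_i\le1-\sum_{j\le i}w_j$ for all $i$.

*Its total mass.* Convexity of $L$ and (10) give $L(\mathbb Et_\xi)\le\mathbb Em_\xi\le\ell(p)$. By the maximality of $t$, we have $\mathbb Et_\xi\le t$. Since $v_i^\xi\ge p_i-t_\xi q_i-(p_i-u_\xi q_i)_+$ and $v_i^\xi\ge0$, it follows that
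$$c_i-w_i\le\mathbb E(p_i-u_\xi q_i)_+.$$
Sum over $i$, and use $\sum_ic_i=1-t+L(t)$ and (10):
$$\sum_iw_i\ge1-t+L(t)-\mathbb Em_\xi\ge1-t.$$
Hence $P_V\le t$. ∎

### B.3 Every Rejection Level

**Lemma 12.** *Let $B_1,\dots,B_m\subseteq\Sigma$ be disjoint, let $b_1,\dots,b_m\in[0,1]$, and let $k\ge1$. Suppose that $M(\bigcup_{j\in J}B_j)\le\prod_{j\in J}(1-b_j)$ whenever $|J|=k$. Then the number $W$ of these sets that meet $S$ satisfies*
$$\mathbb EW\ge\sum_jb_j-(k-1)\max_jb_j.$$

*Proof.* If $m<k$, the right side is nonpositive. Otherwise choose $J$ uniformly among the $k$-subsets. Given $S$, the union is missed with probability
$$\binom{m-W}k\Big/\binom mk\ \ge\ \Bigl(1-\frac W{m-k+1}\Bigr)_+^k.$$
Let $\bar b$ be the mean of the $b_j$. By Maclaurin's inequality, the average of $\prod_{j\in J}(1-b_j)$ is at most $(1-\bar b)^k$. Jensen's inequality now gives $\mathbb EW\ge(m-k+1)\bar b$, which implies the claim. ∎

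**Proof of Theorem 7.** The function $F$ is smooth, increasing and concave, with $F(0)<0$ and $F(\infty)=\log(1/\varepsilon)>0$. So $y_*$ exists and $F'(y_*)=\tau>0$. It follows that $h$ is concave, $h(0)=0$ and $h\ge F$. In particular, $h$ is subadditive.

*Upper bound.* We have $\sum_i\pi_i(\theta)\le1+N$. For $a=q(A)\in(0,1)$,
$$M_\theta(A)\le(1-a)e^{-h(a)}\le(1-a)(\psi(a)+\varepsilon)\le1-f(a)+\varepsilon.$$
Lemma 5 and (3) give $n^*\le\lceil N\rceil+1$.

*Verifier.* The function $g(A)=1-M_\theta(A)$ is the probability that $R(\theta)$ meets $A$, so it is submodular. Each vertex of its base polytope is the law of the first element of $R(\theta)$ under some ordering of $\Sigma$.

Schrijver's algorithm [13], applied to $g-p$, returns in polynomial time a convex combination $x$ of such vertices, with their orderings, such that
$$\sum_i(p_i-x_i)_+=\max_A\bigl(p(A)-g(A)\bigr)\le\varepsilon+\ell(p).$$
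In a given ordering, the first element of $R(s)$ is $i$ with probability
$$\Bigl(1-\sum_{j<i}q_j\Bigr)P_{i-1}(s)-\Bigl(1-\sum_{j\le i}q_j\Bigr)P_i(s),$$
which is at most $\pi_i(s)$. Draw an ordering from the convex combination and apply Lemma 11 with $s=\theta$. This gives $Y\in S$ with law $x$, and step 5 completes the verifier.

*Two estimates on $F$.* Put $c=e^\xi-1$. Then
$$y^2F'(y)=\frac{\mathbb E[cy^2/(1+cy)^2]}{\psi(y)+\varepsilon}$$
is nondecreasing in $y$. So $F'(y)\le\tau y_*^2/y^2$ for $y\le y_*$, and the reverse inequality holds for $y\ge y_*$. Integrating from $y_*$ gives, for all $y>0$,
$$F(y)\ge\tau y\,\bigl(1-(1-y_*/y)^2\bigr).$$
In particular,
$$F(y)\ge\tfrac89\tau y\ \text{ on }\bigl[\tfrac34y_*,\tfrac32y_*\bigr],\qquad F(y)\ge\tfrac{48}{49}\tau y\ \text{ on }\bigl[\tfrac78y_*,\tfrac98y_*\bigr].\tag{11}$$

Next, let $\eta=\tau y_*=F(y_*)=y_*F'(y_*)$. Then
$$\eta=\frac{\mathbb E[cy_*/(1+cy_*)^2]}{\psi(y_*)+\varepsilon}.$$
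The numerator is at most $\min(\psi(y_*),1/4)$, and the denominator equals $e^{-\eta}$. So $\eta<1$ and $\eta e^{-\eta}\le1/4$. Since $ye^{-y}$ increases on $[0,1]$ and $0.36\,e^{-0.36}>1/4$, we get $\eta<0.36$.

*Lower bound.* By (3), any draft distribution that meets (2) has $M(A)\le e^{-F(q(A))}$ for all $A$. We split $\Sigma$ into classes and bound the expected number of drafts in each.

1. *Tokens with $q_i\ge\frac34y_*$.* By (11), $F(q_i)\ge\frac89h(q_i)$. Hence $\Pr(i\in S)\ge1-e^{-8h(q_i)/9}\ge\frac89\theta_i$.

2. *Tokens with $q_i\in[\frac{3y_*}{4k},\frac{3y_*}{2k})$, for each $k\in\{2,4,8,16\}$.* Any $k$ such tokens have total mass in the first interval of (11). Lemma 12 applies to these singletons with $b_i=1-e^{-8\tau q_i/9}$. We have $\frac89\theta_i\le b_i\le\frac{4\eta}{3k}$. So the class receives at least $\frac89\sum\theta_i-\frac43(1-\frac1k)\eta$ drafts in expectation.

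3. *Tokens with $q_i<\frac3{64}y_*$.* Pack them into blocks, closing each block as soon as its mass reaches $\frac7{32}y_*$. Every block has mass below $\frac9{32}y_*$, so any four blocks have total mass in the second interval of (11). Apply Lemma 12 with $k=4$ and $b_B=1-e^{-48z/49}$, where $z=\tau q(B)<\frac9{32}\eta<0.11$. Here
$$\tfrac9{32}\eta\ \ge\ b_B\ \ge\ \tfrac{48}{49}z(1-z/2)\ \ge\ \tfrac89z\ \ge\ \tfrac89\sum_{i\in B}\theta_i.$$
The unpacked tokens have $\sum\theta_i\le\frac7{32}\eta$. So this class receives at least $\frac89\sum\theta_i-\frac{34}{32}\eta$ drafts in expectation.

Adding the classes gives
$$n^*\ge\mathbb E|S|\ge\tfrac89N-\bigl(\tfrac{49}{12}+\tfrac{34}{32}\bigr)\eta>\tfrac89N-2.\qquad∎$$

**Proof of Theorem 8.** (i) The upper bound is the average of (4) at $\lambda=\lambda_n(q)$.

For the lower bound, let $p^{(i)}_j\propto q_je^{\lambda\mathbf 1[j=i]}$ and $r_0=\frac1V\sum_i\mathrm{KL}(p^{(i)}\|q)$. By the proof of Theorem 4(a),
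$$p^{(i)}_i-f_\lambda(q_i)=\mathrm{KL}(p^{(i)}\|q)/\lambda.$$
For $r\le r_0$, let the target be a uniformly chosen $p^{(i)}$ with probability $r/r_0$, and $q$ otherwise. Its average divergence is $r$. By (1), rejection at $p^{(i)}$ is at least $p_i^{(i)}-\Pr(i\in S)$. Since $\mathbb E|S|\le n=\sum_if_\lambda(q_i)$, the average rejection is at least
$$\frac r{r_0V}\sum_i\bigl(p_i^{(i)}-f_\lambda(q_i)\bigr)=\frac r\lambda.$$

(ii) A uniformly random draft shows that $v_n(r)<1$, so we may assume $v\le1$. Choose a draft distribution with $n$ drafts whose worst-case average rejection $w(\cdot)$ satisfies $w(r)<v$.

The function $w$ is nonnegative and nondecreasing. It is also concave, because laws of targets can be mixed. So it has a supporting line $\varepsilon_0+\kappa_0r'$ at $r'=r$, with $\varepsilon_0,\kappa_0\ge0$. Taking deterministic targets gives $1-\alpha^*\le\varepsilon_0+\kappa_0\mathrm{KL}(p\|q)$ for all $p$.

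Choose $\varepsilon>\varepsilon_0$ and $1/\lambda>\kappa_0$ with $\varepsilon+r/\lambda\le v$. For these parameters $n^*\le n$, so Theorem 7 gives $N\le\frac98(n+2)$. Its sampler uses $\lceil N\rceil+1<\frac98n+5$ drafts and has average rejection at most $\varepsilon+r/\lambda\le v$. ∎

### B.4 Existing Samplers

**Proof of Theorem 9.** Let $n\le m$ and $\delta<b=(1-\delta)/m$. We claim that each of the four samplers includes the rare token with probability at most
$$\frac{n\delta}{(m-n+1)b}.$$
For CPS, this expression equals the odds of inclusion. For the other three samplers, every random draw is made from a set of $q$-mass at least $(m-n+1)b$, so the claim follows from a union bound.

Guarantee (4) requires inclusion probability at least $f_\lambda(\delta)$, and $f_\lambda(\delta)/\delta\to(e^\lambda-1)/\lambda$ as $\delta\to0$. So all four samplers violate (4) for small $\delta$ whenever
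$$\frac{e^\lambda-1}\lambda>\frac{nm}{m-n+1}.$$
The right side equals $n^2$ when $n=m$, and it is at most $m$ when $n\le m/2$. This proves both negative statements.

For the rest of (i), take $\lambda=\log(1/\delta)$. As $\delta\to0$,
$$N_\lambda(q^{n,\delta})=n+\frac{\log2-n\log n+o(1)}\lambda<n.$$
For the rest of (ii), we have $\lambda=\Theta(\log m)$ and $N_\lambda(q^{m,\delta})\le1+m\log(1+2\lambda)/\lambda$. Theorem 1 gives both conclusions. ∎

## C Summary of Notations

- $\Sigma$, $V$: the vocabulary and its size
- $p$, $q$: the target and draft model distributions
- $S$, $p_{\rm draft}$, $M(A)$: the draft set, its law, and the probability that it misses $A$
- $\alpha^*$: the optimal acceptance rate for a fixed draft distribution
- $\ell$, $f$, $\psi$: a penalty, its profile, and $(1-f(a))/(1-a)$
- $N_\lambda(q)$, $\lambda_n(q)$: the threshold in Theorem 1 and its inverse in $\lambda$
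- $R(\theta)$, $\pi_i(\theta)$, $M_\theta(A)$: the independent list and its inclusion and miss probabilities
- $G$, $Z$, $\mu$: the rounded set, the last draft, and its law
- $v_n(r)$: the minimax average rejection at average divergence $r$
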